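# A SHORT PROOF OF THE CONTINUITY OF CLOSED PROPER M-CONVEX AND L-CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract** Murota and Shioura proved that a closed proper M-convex or L-convex function in real variables is continuous on its effective domain. This note derives their theorem directly from the axioms. The M-convex case needs one least-squares minimization and two applications of the exchange axiom, and the L-convex case needs one lattice identity. Closedness is used only for lower semicontinuity, so the proof also shows that an M-convex function that is not closed is still upper semicontinuous on its effective domain.

**Keywords:** Combinatorial optimization, discrete convex analysis, continuity, exchange axiom, feasible direction.

## 1. Introduction

M-convex and L-convex functions are the two central classes of functions in discrete convex analysis [7]. Their theory over the reals, including the variants called M$^\natural$-convex and L$^\natural$-convex functions, was developed by Murota–Shioura [8, 9, 10].

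A closed convex function can be discontinuous at a relative boundary point of its effective domain. Gale–Klee–Rockafellar [4] showed that this cannot happen on a polytope, and Ernst [1] proved a converse. The domain of an M-convex or L-convex function need not be a polyhedron, or even a closed set. Murota–Shioura [11] nevertheless established continuity for the closed proper functions in both classes.

The proof in [11] is the only earlier one that we know. It shows that the domain is locally simplicial and then applies [12, Theorem 10.2]. For M-convex functions it relies on two further results: the constancy of the component sum on the domain [10, Proposition 2.2], and a strengthened exchange property with a guaranteed step length [10, Theorem 3.11]. These are used to construct an infinite sequence of exchanges and to prove its geometric convergence. For L-convex functions it uses an induction based on [9, Proposition 3.10].

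This note gives a proof that needs none of these results and involves no iteration. The statements are as follows; see Section 2.1 for the definitions.

**Theorem 1.1.** *Suppose that $f:\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$ is M-convex or M$^\natural$-convex.*

(i) *The restriction of $f$ to $\operatorname{dom} f$ is upper semicontinuous.*

(ii) *This restriction is continuous when $f$ is closed and proper.*

**Theorem 1.2.** *Suppose that $g:\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$ is L-convex or L$^\natural$-convex.*

(i) *The restriction of $g$ to $\operatorname{dom} g$ is upper semicontinuous.*

(ii) *This restriction is continuous when $g$ is closed and proper.*

The two parts (ii) are the main results of [11], where Theorem 1.2 (i) is also observed. Theorem 1.1 (i) appears to be new for functions that are not closed; Example 3.3 shows why the argument of [11] does not cover them. The main simplification is the treatment of M-convex functions in Section 4.1. All references serve only for attribution and comparison.

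## 2. Preliminaries

### 2.1. M-convex and L-convex functions

We use the definitions of [11]. Put $N=\{1,\dots,n\}$. For $X\subseteq N$ let $\chi_X$ be its characteristic vector, and write $\chi_i=\chi_{\{i\}}$ and $\mathbf{1}=\chi_N$. The symbols $\vee$ and $\wedge$ stand for the componentwise maximum and minimum.

Functions take values in $\mathbb{R}\cup\{+\infty\}$, and $\operatorname{dom} f=\{x\mid f(x)<+\infty\}$. A convex function is *proper* when this set is nonempty, and *closed* when its epigraph is closed. A closed function has closed sublevel sets, so it is lower semicontinuous.

An *M-convex* function is a convex function $f$ on $\mathbb{R}^n$ with the following property.

**(M-EXC)** Whenever $x,y\in\operatorname{dom} f$ and $x(i)>y(i)$, there is an index $j$ with $x(j)<y(j)$ such that, for all sufficiently small $\alpha>0$,
$$f(x)+f(y)\ge f(x-\alpha(\chi_i-\chi_j))+f(y+\alpha(\chi_i-\chi_j)).$$

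An *L-convex* function is a convex function $g$ on $\mathbb{R}^n$ with the following two properties.

**(LF1)** $g(p)+g(q)\ge g(p\vee q)+g(p\wedge q)$ for all $p,q\in\operatorname{dom} g$.

**(LF2)** For some constant $\rho\in\mathbb{R}$, we have $g(p+\alpha\mathbf{1})=g(p)+\alpha\rho$ for all $p\in\operatorname{dom} g$ and $\alpha\in\mathbb{R}$.

For functions $f$ and $g$ on $\mathbb{R}^n$, define functions on $\mathbb{R}\times\mathbb{R}^n$ by
$$\widehat f(x_0,x)=\begin{cases}f(x)&(x_0=-\mathbf{1}^{\mathrm T}x),\\ +\infty&(\text{otherwise}),\end{cases}\qquad \widehat g(p_0,p)=g(p-p_0\mathbf{1}).$$
Then $f$ is *M$^\natural$-convex* when $\widehat f$ is M-convex, and $g$ is *L$^\natural$-convex* when $\widehat g$ is L-convex.

### 2.2. A basic estimate from convex analysis

For a convex function $f$ and $x\in\operatorname{dom} f$, the set of *feasible directions* at $x$ is
$$C_f(x)=\{d\in\mathbb{R}^n\mid x+\varepsilon d\in\operatorname{dom} f\text{ for some }\varepsilon>0\}.$$
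Since $\operatorname{dom} f$ is convex, $\varepsilon$ can always be decreased, and finitely many feasible directions have a common $\varepsilon$. It follows that $C_f(x)$ is a convex cone. It contains $y-x$ for every $y\in\operatorname{dom} f$, and in particular $\mathbf{0}$.

The next lemma is the convexity estimate that underlies [4] and [12, Theorem 10.2].

**Lemma 2.1.** *Let $f$ be convex, let $x\in\operatorname{dom} f$, and let $R$ be a finite subset of $C_f(x)$. Suppose that every $y\in\operatorname{dom} f$ has a representation*
$$y-x=\sum_{d\in R}\lambda_d\,d,\qquad \lambda_d\ge0,\qquad \sum_{d\in R}\lambda_d\le 2\|y-x\|_1 .$$
*Then the restriction of $f$ to $\operatorname{dom} f$ is upper semicontinuous at $x$.*

*Proof.* Choose $\varepsilon>0$ and a real number $K\ge0$ with $f(x+\varepsilon d)\le f(x)+\varepsilon K$ for all $d\in R$. If $y\in\operatorname{dom} f$ and $2\|y-x\|_1\le\varepsilon$, then
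$$y=\Bigl(1-\sum_{d\in R}\frac{\lambda_d}{\varepsilon}\Bigr)x+\sum_{d\in R}\frac{\lambda_d}{\varepsilon}\,(x+\varepsilon d)$$
is a convex combination. Hence $f(y)\le f(x)+2K\|y-x\|_1$. □

## 3. Continuity of M-/L-convex Functions

The representations required by Lemma 2.1 are supplied by two theorems, proved in Sections 4.1 and 4.2. Neither assumes closedness.

**Theorem 3.1.** *Let $f$ be M-convex and $x,y\in\operatorname{dom} f$. Then $y-x$ is a nonnegative combination of vectors of the form $\chi_i-\chi_j$ lying in $C_f(x)$, with coefficients summing to $\|y-x\|_1/2$.*

**Theorem 3.2.** *Let $g$ be L-convex and $p,q\in\operatorname{dom} g$. Then $q-p$ is a nonnegative combination of vectors of the form $\chi_X$ or $-\mathbf{1}$ lying in $C_g(p)$, with coefficients summing to at most $2\|q-p\|_1$.*

That these vectors generate the cone of feasible directions is shown in [11, Lemma 4.4] for closed proper M-convex functions, and in [11, Lemma 4.7] for L-convex functions. The corresponding fact for base polyhedra is classical [3]; see [5, Proposition 6.8] for a discrete analogue over classical root systems.

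*Proof of Theorems 1.1 and 1.2.* For an M-convex or L-convex function, apply Lemma 2.1 at each point of the domain, taking for $R$ the feasible directions that belong to $\{0,\pm1\}^n$. Theorems 3.1 and 3.2 verify the hypothesis, and (i) follows.

In the M$^\natural$-convex and L$^\natural$-convex cases we have
$$f(x)=\widehat f(-\mathbf{1}^{\mathrm T}x,\,x),\qquad g(p)=\widehat g(0,p).$$
The inner maps are continuous and send $\operatorname{dom} f$ into $\operatorname{dom}\widehat f$ and $\operatorname{dom} g$ into $\operatorname{dom}\widehat g$. Thus (i) passes from $\widehat f,\widehat g$ to $f,g$.

In all four cases (ii) follows from (i), because a closed function is lower semicontinuous. □

The proof in [11] uses the fact that, for closed proper $f$, the index $j$ in (M-EXC) can be chosen so that $\alpha=(x(i)-y(i))/(2n)$ is admissible. Without closedness no bound of this kind holds.

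**Example 3.3.** Let $f$ be $0$ on the disk $D=\{x\in\mathbb{R}^3\mid \mathbf{1}^{\mathrm T}x=0,\ \|x\|_2^2<6\}$ and $+\infty$ elsewhere. Since $D$ is convex and open in the plane $\mathbf{1}^{\mathrm T}x=0$, the function $f$ is M-convex. For $0<t<1$ take $x=t(2,-1,-1)$, $y=t(1,1,-2)$ and $i=1$, which forces $j=2$. The point $y+\alpha(\chi_1-\chi_2)$ lies in $D$ only if $\alpha^2<3(1-t^2)$. As $t\uparrow1$, the admissible steps shrink to $0$, although $x(1)-y(1)\to1$. □

## 4. Proofs

### 4.1. Proof of Theorem 3.1

We approximate $y-x$ by least squares and examine the set on which the residual is positive. The use of level sets of a least-squares solution is familiar from Fujishige's work on the lexicographically optimal base [2]. Here no submodular function is given, and two exchanges take its place.

Put $C=C_f(x)$ and $v=y-x\in C$. Applying (M-EXC) to points $x+\varepsilon a$ and $x+\varepsilon b$ of $\operatorname{dom} f$ shows that the cone $C$ has the following property.

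**(E)** Whenever $a,b\in C$ and $a(i)>b(i)$, there is an index $j$ with $a(j)<b(j)$ such that $a-\alpha(\chi_i-\chi_j)$ and $b+\alpha(\chi_i-\chi_j)$ lie in $C$ for all sufficiently small $\alpha>0$.

Let
$$A=\{(i,j)\mid v(i)>0>v(j),\ \chi_i-\chi_j\in C\},$$
and consider the vectors
$$z=\sum_{(i,j)\in A}\lambda_{ij}(\chi_i-\chi_j)\qquad(\lambda_{ij}\ge0), \tag{4.1}$$
where an empty sum is $\mathbf{0}$. The sign condition in $A$ excludes cancellation, so $\|z\|_1=2\sum\lambda_{ij}$. Therefore the continuous function $\lambda\mapsto\frac12\|v-z\|_2^2$ has bounded sublevel sets on $\{\lambda\ge0\}$ and attains its minimum there.

Fix a minimizer and put $r=v-z$. It suffices to prove $r=\mathbf{0}$. The partial derivative with respect to $\lambda_{ij}$ is $r(j)-r(i)$, so minimality gives
$$r(i)\le r(j)\ \text{ for all }(i,j)\in A,\quad\text{with equality if }\lambda_{ij}>0. \tag{4.2}$$

Suppose that $Y=\{i\in N\mid r(i)>0\}$ is nonempty. By (4.2), each nonzero term of (4.1) has both of its indices in $Y$ or neither. Let $u\in C$ be the sum of the terms with both indices in $Y$. Then
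$$u=z<v\ \text{ on }Y,\qquad u=0\ \text{ on }N\setminus Y. \tag{4.3}$$

*First exchange.* Apply (E) to $(a,b)=(v,u)$ and any $i\in Y$. We obtain an index $j$ with $v(j)<u(j)$ and a vector
$$w=u+\alpha(\chi_i-\chi_j)\in C,\qquad 0<\alpha\le v(i)-u(i).$$
By (4.3), $j\notin Y$ and $v(j)<0$. Moreover,
$$w(j)<0,\qquad w\le v\ \text{ on }Y,\qquad w\le0\ \text{ on }N\setminus Y. \tag{4.4}$$

*Second exchange.* Apply (E) to $(a,b)=(\mathbf{0},w)$ and the index $j$. We obtain an index $k$ with $w(k)>0$ such that a positive multiple of $\chi_k-\chi_j$, and hence $\chi_k-\chi_j$ itself, lies in $C$. By (4.4), $k\in Y$ and $v(k)>0$. Thus $(k,j)\in A$, while $r(k)>0\ge r(j)$. This contradicts (4.2), so $r\le\mathbf{0}$.

The cone $-C$ also satisfies (E), as one sees by applying (E) in $C$ to the pair $(-b,-a)$. Negating $C,v,z,r$ and reversing the pairs in $A$ preserves the definition of $A$, as well as (4.1) and (4.2). The same argument therefore gives $-r\le\mathbf{0}$. Hence $v=z$ and $\sum\lambda_{ij}=\|v\|_1/2$. □

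### 4.2. Proof of Theorem 3.2

We use the level-set decomposition that defines the Lovász extension [6]. The induction in [11, Lemma 4.7] produces the same decomposition; identity (4.6) below replaces that induction.

Put $v=q-p$, let $t_1<\dots<t_m$ be the distinct values of its components, and let $X_k=\{i\in N\mid v(i)\ge t_k\}$. Then
$$v=t_1\mathbf{1}+\sum_{k=2}^m(t_k-t_{k-1})\chi_{X_k}. \tag{4.5}$$
For $2\le k\le m$, no component of $v$ lies strictly between $t_{k-1}$ and $t_k$, and hence
$$p+(t_k-t_{k-1})\chi_{X_k}=\bigl(p\vee(q-t_{k-1}\mathbf{1})\bigr)\wedge\bigl(p+(t_k-t_{k-1})\mathbf{1}\bigr). \tag{4.6}$$
By (LF1) and (LF2), $\operatorname{dom} g$ is closed under $\vee$, $\wedge$ and the addition of multiples of $\mathbf{1}$. So $\pm\mathbf{1}\in C_g(p)$, and (4.6) gives $\chi_{X_k}\in C_g(p)$. Writing $t_1\mathbf{1}$ as $|t_1|(\pm\mathbf{1})$ turns (4.5) into the required combination, whose coefficients sum to $|t_1|+(t_m-t_1)\le2\|v\|_1$. □
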